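\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Lt}{\mathsf{Lt}}
\newcommand{\ch}{\mathit{ch}}
\newcommand{\Peel}{\textnormal{\textsc{Peel}}}
\newcommand{\Level}{\textnormal{\textsc{LevelSchedule}}}

\title{Peeling Sources: Short Proofs for Scheduling\\
Homogeneous Blockchain Transactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blockchain validators can run the transactions of a block in parallel, as long
as they all order conflicting transactions alike. Hay and Friedman proved that,
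with unit execution times and unboundedly many cores, the optimal latency of a
block is the chromatic number of its conflict graph. They also gave efficient
conversions between optimal schedules and minimal colorings, and showed that
optimal scheduling is NP-hard.

We prove all of this without auxiliary lemmas, by repeatedly deleting the
transactions that wait for nobody. The induction is the one known from Mirsky's
theorem, and it is also the linear-time conversion algorithm. It removes the
depth labeling used both in the original proof and in the standard proof of the
Gallai--Hasse--Roy--Vitaver theorem, although for the numerical identity alone
it is no shorter than the latter. We also replace the long proof of Hay and
Friedman's lower bound on the number of concurrency levels of a block with a
short one that determines this number exactly.
\end{abstract}

\section{Introduction}\label{sec:intro}

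Every validator of a blockchain has to execute the smart contracts in each
block, and all validators have to arrive at the same state. Multicore machines
can speed this up, because only conflicting transactions need to be ordered.
The choice of order matters a great deal. Suppose that $n\ge2$ unit-length
transactions form a chain, each conflicting only with its neighbors. Following
the chain takes $n$ steps, whereas running alternate transactions together takes
two.

Hay and Friedman~\cite{HF} formalized this choice as \emph{graph scheduling}, in
a model with unboundedly many cores. Their main theorem concerns
\emph{homogeneous} blocks, in which all transactions take the same time. It says
that scheduling such a block optimally is equivalent to coloring its conflict
graph with the fewest colors. Their proof colors each transaction by its depth
in the schedule and passes through a series of lemmas about the two conversion
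procedures~\cite[\S5.4, \S7, Appendices D--G]{HF}.

That theorem is a variant of the classical Gallai--Hasse--Roy--Vitaver (GHRV)
theorem~\cite{Gallai,Hasse,Roy,Vitaver}, whose standard proof is the right
benchmark for simplicity. One labels each vertex with the length of a longest
path ending there, and checks that labels increase along paths. To obtain the
coloring in linear time, one sorts the graph topologically and computes the
labels by dynamic programming. In this paper we keep only the sorting. The
transactions that can start at once are conflict-free, and deleting them
shortens the schedule, so the rounds of the sort already form the coloring.

\paragraph*{Summary of Contributions}
\begin{enumerate}
\item For homogeneous blocks, we give a self-contained proof of the equivalence
between optimal scheduling and minimal coloring, including both conversions and
their running times (Theorem~\ref{thm:main}). NP-hardness follows.
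\item We show that, over all total orders of a nonempty block, the necessary
number of execution phases takes exactly the values $\chi,\chi+1,\dots,\ch$
(Theorem~\ref{thm:phases}). Here $\chi$ is the chromatic number of the conflict
graph and $\ch$ is the number of vertices on its longest simple path. The
earlier result guarantees $\lceil(\ch-\chi+1)/(\chi-1)\rceil$ distinct values
when $\chi\ge2$, and has a much longer proof~\cite[Appendix A]{HF}.
\item For arbitrary positive execution times, we recover the completeness of
level scheduling from the same procedure (Theorem~\ref{thm:complete}).
\end{enumerate}

\noindent
The first contribution has a limit. Its induction is due to
Mirsky~\cite{Mirsky}, and its only saving over the classical route is that the
labels need be neither defined nor computed. For the numerical identity alone,
the GHRV argument already takes a few lines, and we do not obtain a strictly
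simpler proof.

\paragraph*{Paper Roadmap}
\S\ref{sec:background} fixes the terminology, and \S\ref{sec:scheduling}
presents schedules and the two conversions. The main theorem is proved in
\S\ref{sec:homo}. We count concurrency levels in \S\ref{sec:phases} and allow
unequal execution times in \S\ref{sec:hetero}. Earlier work is reviewed in
\S\ref{sec:related}, and \S\ref{sec:discussion} closes the paper. Two routine
proofs appear in the appendices.

\section{Background}\label{sec:background}

A \emph{block} consists of a finite set $\T$ of transactions, a symmetric and
irreflexive \emph{conflict} relation $\bowtie$ on $\T$, and a length function
$\ell:\T\to\mathbb{N}^+$. In the read/write model, two distinct transactions
conflict when one of them writes an object that the other reads or writes. The
\emph{conflict graph} is the undirected graph $G=(\T,\bowtie)$.

\begin{definition}[Legal Partition]
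A set of transactions is \emph{conflict-free} if no two of its members conflict.
A \emph{legal partition} is a sequence $(B_1,\dots,B_k)$ of disjoint nonempty
conflict-free sets whose union is $\T$. A pair $(u,v)\in B_j\times B_i$ is
\emph{forward} if $j<i$.
\end{definition}

A legal partition is thus a proper coloring of $G$ with ordered colors. The
least possible $k$ is the chromatic number $\chi(G)$, and a coloring that
attains it is called \emph{minimal}.

\section{Graph Scheduling}\label{sec:scheduling}

\subsection{Schedules and Latency}

We use the model of~\cite{HF}.

\begin{definition}[Valid Schedule]
A \emph{schedule} is a set $\Sch\subseteq\T\times\T$ such that the directed
graph $(\T,\Sch)$ is acyclic. It is \emph{valid} if any two conflicting
transactions are joined by a directed path in one direction or the other. A
\emph{source} is a transaction with no incoming edge.
\end{definition}

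An edge $(u,v)$ makes $v$ wait for $u$. An edge need not be a conflict, and a
conflict need not be an edge. All paths in a schedule are directed.

\begin{definition}[Latency]
The \emph{latency} $\Lt_\ell(\Sch)$ is the maximum of $\sum_{v\in P}\ell(v)$
over the paths $P$ of $(\T,\Sch)$, including single vertices. It is $0$ when
$\T$ is empty. The minimum latency of a valid schedule is $\Lt^*_\ell(G)$, and
a valid schedule that attains it is \emph{optimal}.
\end{definition}

\subsection{The Two Conversions}

Algorithm~\ref{alg:both} lists both conversions. \Level{} is the function
of~\cite[Algorithm~2]{HF}. \Peel{} is Kahn's topological sort~\cite{Kahn}, with
its output grouped into rounds. It deletes a transaction only in a later round
than all its predecessors, so every edge of $\Sch$ is forward in $\Peel(\Sch)$.

\begin{algorithm}[ht]
\caption{From schedules to partitions and back}\label{alg:both}
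\begin{algorithmic}[1]
\Function{Peel}{$\Sch$}
  \While{some transaction remains}
    \State output the set $I$ of all current sources as the next set
    \State delete $I$ and its outgoing edges
  \EndWhile
\EndFunction
\Statex
\Function{LevelSchedule}{$B_1,\dots,B_k$}
  \State $\Sch\gets\emptyset$
  \For{$i=2,\dots,k$}
    \For{$j=i-1,\dots,1$}
      \State $\Sch\gets\Sch\cup\{(u,v)\in B_j\times B_i \mid u\bowtie v,\
             \Sch\text{ has no path from $u$ to $v$}\}$
    \EndFor
  \EndFor
  \State \Return $\Sch$
\EndFunction
\end{algorithmic}
\end{algorithm}

\section{Homogeneous Transactions}\label{sec:homo}

A block is \emph{homogeneous} if $\ell$ is a constant $c$. This constant
multiplies all latencies by the same factor, so we take $c=1$ and drop the
subscript. The latency $\Lt(\Sch)$ is then the number of vertices on a longest
path.

\subsection{Equivalence to Vertex Coloring}

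\begin{theorem}[Hay and Friedman~\cite{HF}]\label{thm:main}
Every block with unit lengths and conflict graph $G$ satisfies
\[
  \Lt^*(G)=\chi(G).
\]
More precisely:
\begin{enumerate}
\item[(a)] \Peel{} turns any valid schedule $\Sch$ into a legal partition with
at most $\Lt(\Sch)$ sets, in time $O(|\T|+|\Sch|)$.
\item[(b)] \Level{} turns any legal partition with $k$ sets into a valid
schedule of latency at most $k$, in polynomial time.
\end{enumerate}
In particular, every optimal schedule yields a minimal coloring, and every
minimal coloring, with its colors in any order, yields an optimal schedule.
\end{theorem}

\begin{proof}
(a) We use induction on the latency, the empty block being trivial. Let $I$ be
the set of sources. No path enters $I$, so $I$ is conflict-free, and deleting it
breaks no path between the other transactions. What remains is therefore a valid
schedule for them. Every longest path starts in $I$, since otherwise, by
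acyclicity, a predecessor of its first vertex would extend it. Hence $I$ is
nonempty and deleting it lowers the latency. By induction, the later rounds
split the rest into at most $\Lt(\Sch)-1$ conflict-free sets.

(b) All added edges are forward, so the result is acyclic and a path meets each
of the $k$ sets at most once. Two conflicting transactions lie in different
sets, so some iteration examines them and leaves them joined by a path.

Part~(a) gives $\chi(G)\le\Lt^*(G)$ and part~(b) gives the reverse inequality.
The same two bounds then show that each conversion takes an optimum to an
optimum.

(\texttt{running time}) \Peel{} maintains in-degree counters and places a
transaction in the next round when its counter reaches zero. It thus does
constant work per vertex and per edge. \Level{} makes one reachability test per
conflict.
\end{proof}

\subsection{NP Hardness}

\begin{corollary}\label{cor:np}
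Even for blocks with unit lengths, deciding whether $\Lt^*(G)\le k$ is NP-hard,
and finding an optimal schedule is NP-hard under Cook reductions.
\end{corollary}

\noindent The reduction is written out in Appendix~\ref{app:np}.

\section{The Number of Concurrency Levels}\label{sec:phases}

Many systems require conflicting transactions to run in the order in which the
block lists them. The creator of the block then controls how much parallelism
is available. We now determine the exact range of this control.

\begin{definition}[Phases and Concurrency Level]
A legal partition \emph{respects} a total order $\pi$ of $\T$ if $(u,v)$ is
forward whenever $u\bowtie v$ and $u$ precedes $v$ in $\pi$. Its sets are called
\emph{phases}. Let $p(\pi)$ be the least number of phases in a legal partition
that respects $\pi$. The \emph{concurrency level} of $\pi$ is $|\T|/p(\pi)$.
\end{definition}

\begin{theorem}\label{thm:phases}
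For a nonempty block with conflict graph $G$, let $\chi=\chi(G)$ and let $\ch$
be the number of vertices on a longest simple path of $G$. Then
\[
  \{\,p(\pi)\mid\pi\text{ is a total order of }\T\,\}
  =\{\chi,\chi+1,\dots,\ch\}.
\]
Hence the block has exactly $\ch-\chi+1$ concurrency levels.
\end{theorem}

\begin{proof}
(\texttt{bounds}) Phases form a coloring, so $p(\pi)\ge\chi$. Directing all
conflicts according to $\pi$ gives a valid schedule whose paths have at most
$\ch$ vertices. By Theorem~\ref{thm:main}(a), \Peel{} splits it into at most
$\ch$ phases. All its edges are forward, so these phases respect $\pi$, and
$p(\pi)\le\ch$.

(\texttt{no gaps}) Moving one transaction to the front of an order raises $p$ by
at most one: take it out of its phase, discard that phase if it becomes empty,
and give the transaction a new first phase of its own. Now start from an order
that lists a minimal coloring color by color, for which $p=\chi$. Let
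$v_1,\dots,v_{\ch}$ be a longest simple path of $G$, and move
$v_{\ch},\dots,v_1$ to the front in turn. The final order begins with
$v_1,\dots,v_{\ch}$. These transactions need strictly increasing phases, so
$p\ge\ch$. An integer that goes from $\chi$ to at least $\ch$, never rising by
more than one, takes every value in between.
\end{proof}

When the block has a conflict, $\min_\pi p(\pi)=\chi\ge2$, so the theorem
implies the lower bound $\lceil(\ch-\chi+1)/(\chi-1)\rceil$
of~\cite[Appendix A]{HF}. For example, with $\chi=10$ and $\ch=100$, that bound
guarantees $11$ levels, and the true number is $91$.

\section{Heterogeneous Transactions}\label{sec:hetero}

With unequal lengths, a minimal coloring can yield a suboptimal
schedule~\cite[\S8]{HF}. Still, nothing is lost by considering only outputs of
\Level{}~\cite[Theorem~5.3]{HF}. Composing the two conversions shows this.

\begin{theorem}[Completeness of Level Scheduling]\label{thm:complete}
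Let $\Sch$ be a valid schedule of a block with any positive length function
$\ell$, and let $\Sch'=\Level(\Peel(\Sch))$. Then $\Sch'$ is valid, it orders
every conflicting pair as $\Sch$ does, and
$\Lt_\ell(\Sch')\le\Lt_\ell(\Sch)$.
\end{theorem}

\noindent
In particular, executions of the two schedules are conflict equivalent. The
proof is in Appendix~\ref{app:complete}.

\section{Related Work}\label{sec:related}

The scheduling model, the function \Level, and the results restated in
Theorem~\ref{thm:main}, Corollary~\ref{cor:np} and Theorem~\ref{thm:complete}
are due to Hay and Friedman~\cite{HF}. Their procedure
\textsc{ConvertToColoring} produces the same partition as \Peel. It may recolor
a transaction many times, and its analysis identifies the last color with the
depth of the transaction.

Gallai~\cite{Gallai}, Hasse~\cite{Hasse}, Roy~\cite{Roy} and
Vitaver~\cite{Vitaver} showed that $\chi(G)$ is the minimum, over the
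orientations of $G$, of the number of vertices on a longest directed path.
Deming~\cite{Deming} treats acyclic orientations; see
also~\cite[Lemma~1]{Barbosa}. Directing conflicts from lower to higher colors,
as in Theorem~\ref{thm:main}(b), is the easy half of these results.
Damaschke~\cite{Damaschke} extends GHRV to weighted mixed graphs.

Mirsky~\cite{Mirsky} proved that a partial order whose longest chain has $k$
elements is a union of $k$ antichains. This is the closest precedent for our
proof. Theorem~\ref{thm:main}(a) is his induction, which removes the extreme
elements of the order, carried out directly on the scheduling graph.

Gendron, Hertz and St-Louis~\cite{GHS} use local changes of orientations to
search for colorings, and the move in Theorem~\ref{thm:phases} is a change of
this kind. Discrete intermediate-value arguments are also standard. Zhang and
Chen~\cite{ZC} give one for functions of orientations that change by at most one
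when an edge is reversed. Longest-path length is not such a function, since
reversing the middle edge of a directed path roughly halves it. This is why our
proof bounds only increases, and travels from the best order to the worst. We
know of no earlier statement of Theorem~\ref{thm:phases}, though it is
elementary enough to be folklore.

Among recent works on blockchains, Cachin et al.~\cite{Cachin} identify the
chromatic number with the number of rounds needed for a batch of untraceable
transfers, in a model where executions are already divided into rounds. The
ratio of $\ch$ to $\chi$ has been estimated for Solana~\cite{Solana} and
Sui~\cite{Sui}. Karmegam, Kiffer and Fern\'andez Anta~\cite{KKF} study
scheduling with a limited number of cores.

\section{Discussion}\label{sec:discussion}

Both of our main arguments work at the front of an execution. Deleting all
sources saves a step and costs one color, which gives the equivalence with
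coloring for homogeneous blocks. Moving a transaction to the front costs at most
one phase, which shows that a block creator can impose any number of phases
between $\chi$ and $\ch$.

Theorem~\ref{thm:phases} says which values occur, and does not say how likely
each is under a random order. Also, our latency bounds allow a conflict-free set
of any size to run at once. With a bounded number of cores, $\chi(G)$ remains a
lower bound on the execution time of a unit-length block, but it need not be
attained.

\appendix

\section{Proof of Corollary~\ref{cor:np}}\label{app:np}

\begin{proof}
Given a graph $G$ and an integer $k$, deciding whether $\chi(G)\le k$ is
NP-complete~\cite{Karp}. Create one unit-length transaction for each vertex and
one object for each edge. Each transaction writes the objects of its incident
edges and accesses nothing else. This takes polynomial time, and the conflict
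graph is $G$. By Theorem~\ref{thm:main}, $\chi(G)\le k$ if and only if
$\Lt^*(G)\le k$. Moreover, applying \Peel{} to any optimal schedule and counting
the sets gives $\chi(G)$. Hence one call to an optimal scheduler decides the
coloring instance.
\end{proof}

\section{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

\begin{proof}
Neither the conversions nor validity depend on $\ell$, so $\Sch'$ is valid by
Theorem~\ref{thm:main}. All edges of $\Sch$ and of $\Sch'$ are forward in
$\Peel(\Sch)$. Therefore both schedules join each conflicting pair by a path in
the forward direction, and they order the pair alike.

Every edge $(u,v)$ of $\Sch'$ is a forward conflicting pair, so it can be
replaced by a path from $u$ to $v$ in $\Sch$. Doing this along a path $P$ of
$\Sch'$ gives a walk in $\Sch$ that contains all vertices of $P$. The walk is a
path because $\Sch$ is acyclic, and its total length is at least that of $P$
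because lengths are positive. Hence $\Lt_\ell(\Sch')\le\Lt_\ell(\Sch)$.
\end{proof}

\end{document}
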